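# Characterizing the Mean-Standard Deviation Frontiers of Minimum Cost Flow Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which curves can be the mean-standard deviation frontier of a minimum cost flow problem with independent random arc costs. A frontier is encoded by a piecewise linear function whose slope obeys two known inequalities. We prove that these inequalities are also sufficient when capacities and riskless arcs are allowed, and that $k$ pieces require at most $k^2$ arcs. Our main results concern networks with one source, one sink, nonnegative means, and no capacities. Every frontier without straight segments is realized exactly by such a network, with all variances positive. Up to a shift of the mean, this includes the frontier of every portfolio problem with a budget equation, a bounded polyhedral feasible set, and a positive definite covariance matrix. When riskless arcs are allowed, exactly one further condition appears: a straight segment joining two corners must have a rational ratio of standard deviations at its ends. A quantitative form of this condition shows that, without capacities, network size cannot be bounded in terms of the number of pieces. As consequences, we characterize the equilibrium cost curves of single-commodity traffic networks with affine latencies, and show that the Newton-Raphson search of Gokalp, Boyles, and Unnikrishnan can cycle.

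## 1 INTRODUCTION

In a minimum cost flow problem with random arc costs, a decision-maker can lower the standard deviation of the total cost by accepting a higher mean. The available trade-offs form the efficient frontier. Boyles and Waller [5] studied the mean-variance objective for independent arc costs. Gokalp, Boyles, and Unnikrishnan [12] showed that the mean-standard deviation problem reduces to finding the root of a scalar function $f$, each evaluation of which is a mean-variance problem. Atamtürk and Gómez [2] gave a related reduction for general polyhedra.

The function $f$ is determined by the frontier. For positive variances, it is shown in [12] that $f$ is continuous and increasing and that the frontier is convex, but too little is known there about $f$ to decide whether Newton's method converges. This suggests asking what these objects can be. In particular, do flow conservation and independence leave any trace on the frontier, compared with an arbitrary polytope and correlated costs?

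Necessary conditions have a long history. Frontiers over polytopes consist of finitely many conic arcs [15, 17], and they can have kinks [10]. Armstrong [1] classifies portfolio problems without inequality constraints, where a single arc suffices. For uncapacitated networks with one source and one sink, the frontier carries the same information as the cost of a traffic equilibrium viewed as a function of demand. Englert, Franke, and Olbrich [11] bound the growth of this function. Cominetti, Dose, and Scarsini [8] derive sign conditions on its pieces for affine latencies. Klimm and Warode [14] compute the parametric equilibrium and show that it can have exponentially many breakpoints. We know of no converse to these necessary conditions.

Converses of this kind belong to network synthesis. Bott and Duffin [4] showed that positive real impedances can be realized without transformers, and our result is similar in spirit, with correlations and capacities as the dispensable elements. Monotone piecewise linear characteristics are classically built from resistors, diodes, voltage sources, and current sources [7]. An uncapacitated network has nothing that acts as an internal current source, so a different construction is needed. Ours uses the generalized Braess graphs of Roughgarden [16], which were used in [11] to reroute all flow by a small change in demand. Our arithmetic obstruction is a relative of Dehn's theorem on dissecting rectangles [9], through the correspondence between dissections and electrical networks [6].

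Section 2 formulates the question and records the necessary conditions. Section 3 gives the constructions, and Section 4 completes the characterization for riskless arcs. Section 5 draws consequences, and Section 6 lists what remains open.

## 2 PROBLEM STATEMENT

### 2.1 Problem formulation

Let $\mathcal X$ be a nonempty polytope, let $\mathbf V$ be positive semidefinite, and suppose that $\boldsymbol\mu^T\mathbf x\ge0$ on $\mathcal X$. The mean-variance and mean-standard deviation problems are

$$\min_{\mathbf x\in\mathcal X}\ \boldsymbol\mu^T\mathbf x+\lambda\,\mathbf x^T\mathbf V\mathbf x
\qquad\text{and}\qquad
\min_{\mathbf x\in\mathcal X}\ \boldsymbol\mu^T\mathbf x+\bar\lambda\sqrt{\mathbf x^T\mathbf V\mathbf x}.$$

In a network with independent costs, $\mathcal X$ is the set of feasible flows and $\mathbf V$ is diagonal. Arc $e$ then has mean $\mu_e$ and variance $r_e$, and it is *riskless* if $r_e=0$.

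It is convenient to use the parameter $d=2\lambda$ and the scaled variable $\mathbf y=d\mathbf x$. The optimal mean-variance value, multiplied by $d$, is

$$\Phi(d)=\min_{\mathbf y\in d\mathcal X}\ \boldsymbol\mu^T\mathbf y+\tfrac12\mathbf y^T\mathbf V\mathbf y. \tag{1}$$

The feasible pairs $(d,\mathbf y)$ form a convex cone, so $\Phi$ is convex. Suppose that $\mathbf x$ is optimal at $d>0$, with mean $M$ and variance $V$. The parabola $z\mapsto zM+z^2V/2$ touches $\Phi$ from above at $d$. Hence $\Phi$ is differentiable there, and

$$\Phi(d)=dM+\tfrac12d^2V,\qquad \pi(d):=\Phi'(d)=M+dV. \tag{2}$$

These equations determine $M=M(d)$ and $V=V(d)$. The *frontier* is the curve $(M(d),\sqrt{V(d)})$, $d>0$. We exclude throughout the trivial case $V\equiv0$.

We call $\pi$ the *profile* of the problem. In the setting of [12], Theorem 1 of that paper shows that $\pi(d)$ is the optimal mean-standard deviation cost for $\bar\lambda=d\sqrt{V(d)}$.

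When the linear term of a convex quadratic program over a polytope is scaled by a parameter, the optimal value is piecewise quadratic with finitely many pieces [15, 17]. Applied to $\Phi(d)/d^2$ with parameter $1/d$, this shows that $\pi$ extends to a continuous piecewise linear function on $[0,\infty)$. Solving (2) and integrating by parts gives

$$V(d)=\frac{2}{d^2}\int_0^d z\,\pi'(z)\,\mathrm dz,\qquad M(d)=\pi(d)-dV(d). \tag{3}$$

Thus the profile determines the frontier. The frontier in turn determines $\Phi$, so the two are equivalent.

For any continuous function $\pi$ with finitely many linear pieces, we use (3) to define $V$ and $M$, with $V(0)=\pi'(0)$. A *piece* is a maximal interval on which $\pi(d)=c+Rd$. On a piece,

$$V(d)=R+\frac{B}{d^2},\qquad M(d)=c-\frac Bd \tag{4}$$

for a constant $B$, which is zero on the first piece.

We call $\pi$ *admissible* if $\pi(0)\ge0$, $\pi'(0)>0$, and $R,B\ge0$ on every piece. The last condition says that $0\le\pi'\le V$. Then $V$ is nonincreasing and $d^2V$ is nondecreasing, so $V>0$. There are three types of piece.

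| Type | Coefficients | Part of the frontier |
|---|---|---|
| corner | $B=0$ | one point, optimal for an interval of weights |
| curved | $R>0,\ B>0$ | an arc of a hyperbola |
| straight | $R=0,\ B>0$ | a line segment |

We use the same names for subintervals of a piece. The *ratio* of $[d_1,d_2]$ is $d_2/d_1$. On a straight piece $\sqrt V=\sqrt B/d$, so its ratio is also the ratio of the standard deviations at its ends. The first lemma restates the known necessary conditions.

**Lemma 1.** *Every profile is admissible. If $\mathbf V$ is positive definite and the affine hull of $\mathcal X$ avoids the origin, the profile has no straight piece.*

*Proof.* Convexity of $\Phi$ gives $R\ge0$. Adding the optimality inequalities for two weights gives $(d'-d)(V(d')-V(d))\le0$. Thus $V$ is nonincreasing, and $B\ge0$ by (4). Also $\pi(0)\ge0$ by (2), and $\pi'(0)>0$ because $V\not\equiv0$.

Under the additional hypotheses, the sets $d\mathcal X$ are pairwise disjoint and the objective in (1) is strictly convex. Hence $\Phi$ is strictly convex, and $R>0$. ∎

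### 2.2 Proposed approach

A *routing network* sends one unit from a source $s$ to a sink $t$. It has independent arc costs, nonnegative means, and no capacities. Cancelling flow around a cycle increases neither criterion, so the bounds $x_e\le1$ can be imposed without effect and Lemma 1 applies.

We build a routing network with a given profile from left to right. At each stage, the network has the correct profile up to some point and a corner afterwards. Placing copies of this network in a ladder extends the correct part by a short interval. The results are the following.

1. With capacities and riskless arcs, every admissible function is a profile, and quadratically many arcs suffice (Theorem 1).
2. The profiles of routing networks with positive variances are exactly the admissible functions without straight pieces (Theorem 2).
3. With riskless arcs, an admissible function is the profile of a routing network exactly when each straight piece between two corners has a rational ratio (Theorems 3 and 4).

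### 2.3 Relevance to traffic equilibrium

For a routing network, (1) is the program of Beckmann, McGuire, and Winsten [3] with demand $d$ and latencies $\mu_e+r_ey_e$. Hence $\pi(d)$ is the equilibrium travel cost, and it can be certified by node potentials.

A *block* is an acyclic planar routing network in which $s$ and $t$ lie on the outer face and every arc lies on an $s$–$t$ path. A single arc is a block with profile $\mu_e+r_ed$. Replacing arcs of a block by blocks gives another block.

**Lemma 2.** *Let each arc $e$ of a directed graph $H$ with terminals $s,t$ be replaced by a block with profile $\pi_e$. Let $\mathbf y$ be a flow of value $d>0$ in $H$. Suppose that potentials $p$ satisfy*

$$p_j-p_i\le\pi_e(y_e)\quad\text{for every arc } e=(i,j),\quad\text{with equality if }y_e>0. \tag{5}$$

*Then the resulting network has $\pi(d)=p_t-p_s$.*

*Proof.* The function $\Phi(d)$ is the minimum of $\sum_e\Phi_e(y_e)$ over flows of value $d$ in $H$. For any flow $\mathbf y'$ of value $d'$,

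$$\sum_e\big(\Phi_e(y'_e)-\Phi_e(y_e)\big)\ge\sum_e\pi_e(y_e)(y'_e-y_e)\ge(p_t-p_s)(d'-d). \tag{6}$$

So $\mathbf y$ is optimal, and $p_t-p_s$ is a subgradient of the differentiable function $\Phi$ at $d$. ∎

Conversely, when the blocks are single arcs, the Karush-Kuhn-Tucker conditions supply potentials satisfying (5) for every optimal flow. We will use the following operations.

- Multiplying all means and variances by $h>0$ changes $\pi$ to $h\pi$.
- In a routing network, multiplying only the variances by $h>0$ changes $\pi(d)$ to $\pi(hd)$.
- Connecting networks in series adds their profiles.
- In an acyclic network, adding a constant to the means of all arcs leaving $s$ adds that constant to $\pi$.

By the last operation, we may assume $\pi(0)=0$ in every construction.

## 3 CONSTRUCTIONS

### 3.1 Networks with capacities

Capacities allow a simple construction from bundles of parallel arcs.

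**Theorem 1.** *An admissible function with $k+1$ pieces is the profile of a capacitated series-parallel network with unit demand, independent costs, and at most $(k+1)^2$ arcs, some possibly riskless. If no piece is straight, all variances can be taken positive.*

*Proof.* Normalize $\pi(0)=0$ and $V(0)=1$. One arc suffices if $k=0$. Otherwise, let the breakpoints be $d_1<\dots<d_k$ and put $d_{k+1}=\infty$. Write $V_j=V(d_j)$, and let $R_j$ be the slope on $[d_j,d_{j+1}]$. On that piece,

$$V(d)=V_j-(V_j-R_j)\big(1-d_j^2/d^2\big). \tag{7}$$

Choose $0\le\epsilon\le d_1/(2d_k)$ such that $(1+\epsilon)(V_j-R_j)\le V_j-\epsilon$ for all $j$. The value $\epsilon=0$ always works, and we take $\epsilon>0$ if every $R_j>0$. Put $\epsilon_j=\epsilon^{k+1-j}$.

For $J\subseteq\{1,\dots,k\}$, define a bundle of parallel arcs. Its main arc has mean 0 and variance 1. Starting from $x_1=1$, each $j\in J$ contributes a side arc with

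$$\text{mean } d_jx_j,\qquad\text{variance }\epsilon_j,\qquad\text{capacity } u_j=\frac{x_j(1-d_j/d_{j+1})}{1+\epsilon_j},$$

and we set $x_{j+1}=x_j-u_j$. For $j\notin J$ we set $x_{j+1}=x_j$. By induction, $x_j\ge d_1/d_j\ge2\epsilon$ for $j\le k$.

For $d\le d_1$, the main arc carries all flow. For $d\in[d_j,d_{j+1}]$, we claim that the following flow is optimal. The earlier side arcs are full and the later ones are empty. Arc $j$, if present, carries $x_j(1-d_j/d)/(1+\epsilon_j)$. The main arc carries the rest.

To check this, compare the marginal costs $\mu_e+d\,r_ex_e$. The marginal cost of the main arc is continuous in $d$ and equals $d_jx_j$ at $d_j$. On piece $j$, its slope is $x_j$ if $j\notin J$. If $j\in J$, its slope is $\epsilon_jx_j/(1+\epsilon_j)$ and it equals the marginal cost of arc $j$. Being nondecreasing, it does not exceed the mean of any later side arc. A full arc $i<j$ had the same marginal cost as the main arc at $d_{i+1}$, and its slope is

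$$\epsilon_iu_i\le\epsilon\,\epsilon_j\le\frac{\epsilon_jx_j}{1+\epsilon_j}\le x_j.$$

Its marginal cost therefore stays at or below that of the main arc. This proves the claim.

The variance function of the bundle on piece $j$ is consequently

$$V^J(d)=V^J(d_j)-\mathbf 1_{j\in J}\,\frac{x_j^2}{1+\epsilon_j}\big(1-d_j^2/d^2\big). \tag{8}$$

The side arcs contribute at most $\epsilon$ to the variance, so $x_j^2\ge V^J(d_j)-\epsilon$.

Now choose $J$ at random, including $j=1,2,\dots,k$ independently with probabilities

$$(1+\epsilon_j)(V_j-R_j)\big/E[x_j^2].$$

Here $x_j$ depends only on earlier choices. If $E[V^J(d_j)]=V_j$, then $E[x_j^2]\ge V_j-\epsilon$, so this probability is at most one. Equations (7) and (8) then give $E[V^J]=V$ on piece $j$. By induction, $E[V^J]=V$ everywhere.

All these functions lie in a vector space of dimension $k+1$. By Carathéodory's theorem, $V$ is a positive combination of at most $k+1$ functions $V^J$. Scale the corresponding bundles by their coefficients and connect them in series. By (3), the variance function and the value $\pi(0)$ determine the profile. ∎

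### 3.2 The ladder

Without capacities, series and parallel connections are not enough. With positive variances they produce only concave profiles, since series connections add profiles and parallel connections add their inverses (extended by zero). The next lemma supplies the missing operation. As the demand grows, $k$ long routes are broken up and reconnected as $k+1$ shorter ones.

**Lemma 3.** *Let $T$ be a block whose profile $\tau$ has $\tau(0)=0$ and is a corner of slope $v>0$ on $[D,\infty)$, where $D>0$. Let $k\ge1$ be an integer, let $\rho\ge(k+1)/k$, and put $\zeta=k\rho/(k+1)$. Suppose that*

$$0\le(k+1)\eta\le v(\zeta-1). \tag{9}$$

*Then there is a block whose profile $L$ equals $\tau(d)+\eta d$ on $[0,D]$, has slope*

$$R_L=\frac{v(\zeta-1)-\eta}{\rho-1}$$

*on $[D,\rho D]$, and is a corner on $[\rho D,\infty)$. If $T$ has positive variances and both inequalities in (9) are strict, this block has positive variances.*

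*Proof.* Define the nonnegative numbers

$$\nu=\frac{\tau(D)}{k+1}+\eta D,\qquad \gamma=\frac1\zeta\left(\frac{v(\zeta-1)}{k+1}-\eta\right).$$

Take nodes $a_1,\dots,a_k,b_1,\dots,b_k$, write $a_0=s$ and $b_{k+1}=t$, and connect them as follows.

| Connection | Range | Element |
|---|---|---|
| $s\to a_i$ | $1\le i\le k$ | copy of $T$ scaled to the profile $\frac{i}{k+1}\tau(ky)$ |
| $b_i\to t$ | $1\le i\le k$ | copy of $T$ scaled to the profile $\frac{k+1-i}{k+1}\tau(ky)$ |
| rung $a_i\to b_i$ | $1\le i\le k$ | arc with mean $0$ and variance $k\eta$ |
| diagonal $a_i\to b_{i+1}$ | $0\le i\le k$ | arc with mean $\nu$ and variance $k\gamma$ |

Drawing $b_1,a_1,\dots,b_k,a_k$ on a line, with $s$ above and $t$ below, shows that this is a block. The assertion about variances is immediate.

For $0\le z'\le z$, send $z/k$ through every copy of $T$, $z'/k$ through every diagonal, and $(z-z')/k$ through every rung. This is a flow of value $d=z+z'/k$. Routes through a rung and through a diagonal have respective costs

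$$P_1=\tau(z)+\eta(z-z'),\qquad P_2=\frac{k}{k+1}\tau(z)+\nu+\gamma z'.$$

Put $P=\min\{P_1,P_2\}$, and assign the potentials

$$p_{a_i}=\frac{i}{k+1}\tau(z),\qquad p_{b_i}=P-\frac{k+1-i}{k+1}\tau(z).$$

Condition (5) holds provided that $P=P_1$ whenever the rungs carry flow and $P=P_2$ whenever the diagonals do. We verify this in three ranges, using

$$P_1-P_2=\frac{\tau(z)}{k+1}+\eta(z-z')-\nu-\gamma z'.$$

*For $d\le D$,* take $z=d$ and $z'=0$. The difference is nondecreasing and vanishes at $d=D$. Hence $L(d)=P_1=\tau(d)+\eta d$.

*For $D\le d\le\rho D$,* move $(z,z')$ linearly from $(D,0)$ to $(\zeta D,\zeta D)$. Since $z\ge D$, both costs are affine along this segment. The choices of $\nu$ and $\gamma$ make them equal at its ends, so they are equal throughout. The profile increases by $(v(\zeta-1)-\eta)D$, which gives the slope $R_L$.

*For $d\ge\rho D$,* take $z=z'=kd/(k+1)$. The difference starts at zero and has slope $v/(k+1)-\gamma>0$ in $z$. Hence $L=P_2$, and its slope in $d$ is

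$$\frac{k}{k+1}\left(\frac{kv}{k+1}+\gamma\right)=\frac1\rho\left(v\zeta-\frac{v}{k+1}-\eta\right).$$

Finally, $\tau$ is a corner on $[D,\infty)$, so the variance function of $L$ has $V_L(D)=v+\eta$. By (3),

$$V_L(\rho D)=\frac{v+\eta+(\rho^2-1)R_L}{\rho^2}=\frac1\rho\left(v\zeta-\frac{v}{k+1}-\eta\right).$$

This equals the last slope, so $B=0$ on $[\rho D,\infty)$. ∎

### 3.3 Networks without capacities

For an admissible $\pi$ and $D>0$, let $\pi_D$ agree with $\pi$ on $[0,D]$ and continue with slope $V(D)$. This is the unique continuation that is a corner on $[D,\infty)$, and it is admissible.

**Lemma 4.** *If every bounded straight piece of an admissible function $\pi$ has a rational ratio, then $\pi$ is the profile of a block. If no piece is straight, all variances can be taken positive.*

*Proof.* Assume $\pi(0)=0$. Suppose first that the last piece $[D,\infty)$ is not a corner, so that its slope satisfies $R<V(D)$. Take a block with profile $\pi_D$, and add a parallel arc with mean $\pi(D)$ and variance $RV(D)/(V(D)-R)$. The new arc is unused up to demand $D$, and afterwards the combined slope is $R$. It therefore suffices to treat functions that end in a corner.

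Subdivide the bounded pieces after the first into finitely many intervals $[D,\rho D]$, each of one of these kinds:

(a) a corner;

(b) a curved interval whose slope satisfies $R>(\rho-1)V(D)$;

(c) a straight interval with $\rho=(k+1)/k$ for an integer $k\ge1$.

For a curved piece, it is enough to use ratios below $1+R/V(0)$. For a straight piece of ratio $\ell/q$, use $\ell/q=\prod_{k=q}^{\ell-1}(k+1)/k$.

We use induction on the number of intervals, over all admissible functions that end in a corner and have such a subdivision. With no intervals, one arc suffices. Otherwise, let $[D,\rho D]$ be the last interval and $R$ its slope. The induction hypothesis applies to $\pi_D$. In case (a) we have $\pi=\pi_D$. In case (c), Lemma 3 with $\tau=\pi_D$, $\zeta=1$, and $\eta=0$ gives $L=\pi$.

In case (b), take $k=\lfloor1/(\rho-1)\rfloor+1$. Then

$$0<\zeta-1=\frac{k(\rho-1)-1}{k+1}\le\frac{\rho-1}{k+1}. \tag{10}$$

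If $\pi$ has a straight piece, put $\eta=0$. Otherwise, choose a small $\eta>0$. Set $\tau(d)=\pi_D(d)-\eta d$ and $v=V(D)-\eta$.

Subtracting $\eta d$ lowers the slopes and the variance function by $\eta$, and it leaves each $B$ unchanged. For small $\eta$, the strict inequalities in (b) persist, so the induction hypothesis applies to $\tau$. The second inequality in (9) is also strict for small $\eta$. Lemma 3 now gives a block with profile $L$, and (10) yields

$$R_L\le\frac{v}{k+1}<(\rho-1)V(D)<R<V(D).$$

Choose $w\in(0,1)$ with $wR_L+(1-w)V(D)=R$. The series connection with profile $wL+(1-w)\pi_D$ agrees with $\pi$ on $[0,\rho D]$. Both summands are corners afterwards, and $B$ depends linearly on the profile, so their sum is a corner there too. It therefore equals $\pi$. When there is no straight piece, every variance introduced is positive. ∎

**Theorem 2.** *A function is the profile of a routing network with positive variances if and only if it is admissible and has no straight piece. The network can be chosen planar and acyclic.*

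*Proof.* Necessity is Lemma 1, and sufficiency is Lemma 4. ∎

## 4 GENERALIZATION TO RISKLESS ARCS

The rationality hypothesis in Lemma 4 cannot be removed. Consider two perfectly correlated options whose means and standard deviations are $(0,2)$ and $(1,1)$. Their mixtures trace a segment, and the five-arc ladder with $k=1$ has the same frontier. If the first option is changed to $(0,\sqrt2)$, no routing network has the resulting frontier.

The reason can be seen geometrically. Draw arc $e$ as a rectangle of width $y_e$ and height $r_ey_e$. Along a straight piece, the rectangles of positive area do not change. At a corner, they can be cut into strips and assembled into one rectangle of width $d$. Two corners thus give two assemblies of the same rectangles, which is the situation of Dehn's theorem.

We prove a quantitative statement that also applies to curved pieces. It uses Dirichlet's approximation theorem [13]: given $n$ real numbers and an integer $N\ge1$, some integer $1\le q\le N^n$ makes $q$ times each number differ from an integer by less than $1/N$.

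**Theorem 3.** *Suppose that the profile of a routing network with $m$ arcs has a piece $[d_1,d_2]$ of slope $R$ whose two neighbors are corners. Put $\rho=d_2/d_1$. There are integers $\ell$ and $1\le q\le(4m)^{2m}$ such that*

$$\left|\rho-\frac\ell q\right|\le2\rho(\rho-1)\sqrt{\frac{R}{V(d_1)}}.$$

*In particular, $\rho$ is rational if the piece is straight.*

*Proof.* Scaling preserves $\rho$ and $R/V(d_1)$, so assume $d_1=V(d_1)=1$. Write $\|\mathbf y\|^2=\sum_er_ey_e^2$. Let $\mathbf y$ and $\mathbf y'$ be optimal in (1) at demands $1$ and $\rho$. Then $\|\mathbf y\|=1$ and $\|\mathbf y'\|^2=\rho^2V(\rho)\ge1$. Applying the second inequality of (6) at both flows and adding gives

$$\|\mathbf y'-\mathbf y\|^2\le(\pi(\rho)-\pi(1))(\rho-1)=R(\rho-1)^2. \tag{11}$$

Next, let $\mathbf x$ be a unit flow that is optimal at some point of a corner. Since $M$ and $V$ are constant on the corner, $\mathbf x$ is optimal throughout it. Subtract the potentials (5) at two points of the corner and divide by their distance. This gives potentials $h$ with $h_j-h_i=r_ex_e$ on every arc $e=(i,j)$ in the support of $\mathbf x$, and with $h_t-h_s=V$. Consequently, every signed $s$–$t$ flow $\boldsymbol\xi$ that vanishes outside this support satisfies

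$$\sum_er_ex_e\xi_e=V\cdot\operatorname{value}(\boldsymbol\xi). \tag{12}$$

Apply Dirichlet's theorem to the $2m$ entries of $\mathbf y$ and $\mathbf y'$, with $N=4m$. Round $q\mathbf y$ and $q\mathbf y'$ to the nearest integer vectors, written $q\mathbf y+\boldsymbol\xi$ and $q\mathbf y'+\boldsymbol\xi'$. Rounding changes each node balance by less than $1/4$. The rounded vectors are therefore flows, with values $q$ and some integer $\ell$. Hence $\boldsymbol\xi$ and $\boldsymbol\xi'$ are signed flows of values $0$ and $\ell-q\rho$.

The distance of a number from the nearest integer is at most its absolute value. Since also $|\xi'_e-\xi_e|<1/2$, we obtain

$$|\xi_e|\le qy_e,\qquad|\xi'_e|\le qy'_e,\qquad|\xi'_e-\xi_e|\le q|y'_e-y_e|.$$

In particular, (12) applies at both corners. Subtracting the two identities gives

$$\frac{\|\mathbf y'\|^2}{\rho}(\ell-q\rho)=\sum_er_e(y'_e\xi'_e-y_e\xi_e)=\sum_er_e\big[(y'_e-y_e)\xi'_e+y_e(\xi'_e-\xi_e)\big].$$

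By the Cauchy-Schwarz inequality and (11), the absolute value of the last sum is at most

$$q\,\|\mathbf y'-\mathbf y\|\,(\|\mathbf y'\|+1)\le2q(\rho-1)\sqrt R\,\|\mathbf y'\|^2.$$

Dividing by $q\|\mathbf y'\|^2/\rho$ proves the theorem. ∎

The obstruction remains visible when all variances are positive. Take the profile with slope 1 on $[0,1]$, slope $R\in(0,1)$ on $[1,\sqrt2]$, and a corner afterwards. Theorem 2 realizes it. Since $|\sqrt2-\ell/q|\ge1/(3q^2)$, every routing network that realizes it satisfies

$$(4m)^{4m}\ge\frac{1}{4\sqrt R}.$$

Thus three pieces can require arbitrarily many arcs. With capacities, Theorem 1 needs at most nine.

It remains to show that there is no other obstruction.

**Theorem 4.** *A nonconstant function is the profile of a routing network, with riskless arcs allowed, if and only if it is admissible and every straight piece lying between two corners has a rational ratio. The network can be chosen planar and acyclic.*

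*Proof.* Necessity follows from Lemma 1 and Theorem 3. For sufficiency, assume $\pi(0)=0$. We construct a block by induction on the number of bounded straight pieces with irrational ratio. If there are none, Lemma 4 applies.

Otherwise, let $[d_1,d_2]$ be such a piece, on which $\pi=p^*$. It has two neighbors, and by hypothesis at least one is curved. Let $\delta(p)$ be the inverse of $\pi$, regarded as an interval at the level of each straight piece. Equation (3) becomes

$$d^2V(d)=2\int_0^{\pi(d)}\delta(p)\,\mathrm dp.$$

An interval is therefore curved exactly when

$$\delta'(p)>0\qquad\text{and}\qquad\delta(p)^2<2\delta'(p)\int_0^p\delta. \tag{13}$$

Choose a short closed interval $I$ of levels in the curved neighbor, with $p^*$ as one endpoint. Let $h$ be continuous and piecewise linear on $I$, equal to 1 at $p^*$ and to 0 at the other endpoint, with $\int_Ih=0$. Replace $\delta$ by $\delta+\epsilon h$ on this part of the curved neighbor. One end of the straight piece then moves by $\epsilon$.

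The inequalities (13) hold with a positive margin on $I$, so they persist for small $|\epsilon|$. Outside $I$, both $\delta$ and its integral are unchanged. The modified inverse thus defines an admissible function $\pi^\epsilon$. All its other straight pieces keep their ratios and the types of their neighbors.

Choose small $\epsilon_1<0<\epsilon_2$ for which the modified piece has a rational ratio. By induction, $\pi^{\epsilon_1}$ and $\pi^{\epsilon_2}$ are profiles of blocks. Take $w\in(0,1)$ with $w\epsilon_1+(1-w)\epsilon_2=0$. Every $d$ can then be written as

$$d=wd'+(1-w)d'',\qquad\text{where }\ \pi^{\epsilon_1}(d')=\pi^{\epsilon_2}(d'')=\pi(d).$$

Connect blocks with profiles $\pi^{\epsilon_1}(y/w)$ and $\pi^{\epsilon_2}(y/(1-w))$ in parallel. The flows $wd'$ and $(1-w)d''$ satisfy (5), so the resulting block has profile $\pi$. ∎

## 5 CONSEQUENCES

### 5.1 Correlated costs and equilibrium cost curves

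Lemma 1 and Theorem 2 show that, for positive definite covariances, the frontier reveals neither correlations nor side constraints.

**Corollary 1.** *Let $\mathcal X$ be a nonempty polytope whose affine hull avoids the origin. Let $\mathbf V$ be positive definite, and suppose that the mean is nonnegative on $\mathcal X$. Then some planar acyclic routing network with positive variances has exactly the same frontier.*

In the language of Section 2.3, Theorem 2 reads as follows. The sums in the statement are the constants $B$ of (4).

**Corollary 2.** *Let $\pi$ be continuous and piecewise linear, with breakpoints $0<d_1<\dots<d_k$ and successive slopes $R_0,\dots,R_k$. It is the equilibrium cost, as a function of demand, of a network with one origin, one destination, and latencies $\mu_e+r_ey_e$ with $\mu_e\ge0$ and $r_e>0$, if and only if $\pi(0)\ge0$, every $R_j>0$, and*

$$\sum_{i=1}^j(R_{i-1}-R_i)\,d_i^2\ge0\qquad(j=1,\dots,k).$$

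The experiments in [12] draw coefficients of variation from $[0.15,0.3]$. Such a restriction places no condition on the variance function.

**Corollary 3.** *Let $c>0$, and let $\pi$ be admissible without straight pieces. For some constant $K$, the function $\pi+K$ is the profile of a block in which every arc has coefficient of variation $c$.*

*Proof.* Take the block from Lemma 4 and number its nodes in topological order. Add a large common multiple of $j-i$ to the mean of each arc $e=(i,j)$, so that $r_e<c^2\mu_e^2$. This adds the same constant to every $s$–$t$ path.

For $n\ge2$, the sum of squares of $n$ positive numbers with sum $\mu_e$ takes every value in $[\mu_e^2/n,\mu_e^2)$. Hence $e$ can be replaced by a path with total mean $\mu_e$, total variance $r_e$, and coefficient of variation $c$ on each arc. ∎

### 5.2 Newton's algorithm

In our parameter, the root-finding function of [12] is $f=g(d)-\bar\lambda$, where $g(d)=d\sqrt{V(d)}$. The root lies between $d_{low}=\bar\lambda/\sqrt{V(0)}$ and $d_{high}=\bar\lambda/\sqrt{V(\infty)}$. The pure Newton-Raphson algorithm starts at $d_{low}$. Inside a piece, $g=\sqrt{Rd^2+B}$, so its update is

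$$d\ \longmapsto\ \left[d+\frac{g(\bar\lambda-g)}{Rd}\right]^+. \tag{14}$$

This algorithm converged in all the experiments of [12]. The characterization lets us prescribe its behavior.

**Corollary 4.** *Let $d_0,\dots,d_{2n-1}$ be distinct positive numbers, with $d_0$ the smallest. Suppose that those of even index lie below $d^*$ and those of odd index lie above it. There is a routing network with positive variances for which, with $\bar\lambda=1$, the root is $d^*$, $d_{low}=d_0$, and the Newton iterates repeat $d_0,\dots,d_{2n-1}$ periodically. The ratio $d_{high}/d_{low}$ can be arbitrarily close to $d^*/d_0$.*

*Proof.* By Theorem 2, we may prescribe $g(d)^2=G(d^2)$, where $G$ is any continuous piecewise linear function with $G(0)=0$, positive slopes, and nonnegative intercepts. Start with

$$G(z)=\min\{z/d_0^2,\ 1+\kappa(z-d^{*2})\},\qquad0<\kappa<1/d^{*2}.$$

This gives the root $d^*$, together with $d_{low}=d_0$ and $d_{high}=1/\sqrt\kappa$. Every $d_i^2$ lies in the interior of the second piece.

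Read indices modulo $2n$. The update (14) sends $d_i$ to $d_{i+1}$ if the slope of $G$ at $d_i^2$ is

$$R_i=\frac{g(d_i)(1-g(d_i))}{d_i(d_{i+1}-d_i)}>0.$$

The point $d_i/g(d_i)=d^*\sqrt{V(d^*)/V(d_i)}$ lies between $d_i$ and $d^*$, while $d_{i+1}$ lies beyond $d^*$. This gives $R_i<V(d_i)$. The line of slope $R_i$ through $(d_i^2,G(d_i^2))$ therefore has a positive intercept.

Fix disjoint neighborhoods of the points $d_i^2$ inside the second piece, avoiding $d^{*2}$. In each, replace $G$ by three segments, the middle one lying on the line just described. If the middle segment is short enough, the outer two have slopes and intercepts close to the original positive ones. The modified function has all the required properties. ∎

By Corollary 3, such cycles occur even when every arc has coefficient of variation $0.2$ and the initial bracket is arbitrarily narrow.

A small example can also be checked by hand. Take three parallel arcs with means $0,\,1,\,1.2$ and variances $1,\,1/99,\,1/9900$, and let $\bar\lambda=2$. Then

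$$g(d)^2=\begin{cases}d^2,&d\le1,\\ 0.01\,d^2+0.99,&1\le d\le21,\\ 0.0001\,d^2+5.3559,&d\ge21.\end{cases}$$

The root is $\sqrt{301}\approx17.35$. The iterates are $2$, approximately $51.99$, then $0$, and then $2$ again. A safeguard, such as the bisection fallback proposed in [12], is therefore necessary.

## 6 CONCLUSION

We have characterized the mean-standard deviation frontiers of networks with independent arc costs, both with capacities and in the uncapacitated case with one source and one sink. For positive variances, the conditions inherited from convex quadratic programming are the only ones. For uncapacitated routing with riskless arcs, the single additional condition is that a straight segment between two corners has a rational ratio.

The sizes of the realizing networks are not settled. The construction in Lemma 4 copies the whole network at each extension, so its size can be exponential in the number of subdivision intervals. For the three-piece example of Section 4, Theorem 3 gives only $m\log m=\Omega(\log(1/R))$. We also do not know whether the quadratic bound in Theorem 1 can be made linear.
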